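# A Short Proof of Minimax Optimality on the Fairness–Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallah, Jordan and Ulichney determined how accurately a point on the fairness–accuracy frontier of a two-group linear model can be learned from finite data. They found the exact minimax risk when the group covariances are known, and matching bounds on a variance term and a bias term when they are not. We give a short, self-contained proof of this characterization. All three lower bounds come from one integration by parts, the van Trees inequality. The upper bounds rest on a Gaussian integral that controls the inverse sample covariance through its determinant. The proof uses no hypothesis testing, matrix concentration, covering argument or PAC-Bayesian inequality. It also weakens the sample size requirement of the bias lower bound from $n_g\ge16d^2$ to $n_g\ge d$.

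## 1 Introduction

A lender or a hospital often has to apply one prediction rule to groups whose outcomes depend on their characteristics in different ways. Lowering the error for one group can then raise it for another. A planner settles this conflict by weighting the two errors, which selects a point on the *fairness–accuracy (FA) frontier*. She must then learn the corresponding rule from a sample, and she loses some welfare in doing so.

Fallah, Jordan and Ulichney (2026), henceforth FJU, ask how small this loss can be made in the worst case. Their main result is a minimax characterization in three parts, stated in their Sections 4.1 and 5.2. With known covariances, a matrix-weighted average of the groupwise least-squares estimators is exactly minimax. With unknown covariances, the error of weighted least squares is the sum of a *variance* term and a *bias* term, and each is unavoidable up to a constant. We prove all three parts at full strength, as Theorems 1–3 below. The simplification comes from three observations.

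First, one inequality gives both the exact known-covariance lower bound and the variance lower bound. It holds for coefficients in a ball of any radius. Sending the radius to infinity gives the former, and Jensen's inequality gives the latter.

Second, the bias lower bound reduces to computing one derivative. Let $v$ be the direction in which the group coefficients differ. If one covariance is perturbed in proportion to $\theta v^\top+v\theta^\top$, the Jacobian of the planner's target in $\theta$ is a sum of two positive semidefinite matrices. There is therefore no cancellation to control.

Third, the upper bounds need only scalar moment calculations. The norm of the inverse sample covariance is bounded in terms of a determinant and an average over directions, and both have expectations that are easy to bound. The covariance estimation error enters only through its action on one fixed vector per group.

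| Step | Proof in FJU | Proof here |
|---|---|---|
| Known-covariance lower bound | Conjugate priors and a diffuse limit | Proposition 1 with $B\to\infty$ |
| Variance lower bound | Assouad's lemma, a divergence bound, Pinsker's inequality | Proposition 1 and Jensen's inequality |
| Bias lower bound | A second Assouad family, with Sherman–Morrison estimates of divergence and separation | One Jacobian |
| Inverse sample covariance | Mourtada's PAC-Bayesian theorem, cited | One Gaussian integral, proved in full |
| Covariance error | Operator-norm concentration and incomplete gamma bounds | Fourth moment of an i.i.d. sum |

FJU's argument for the first row is already short. The gain there is that the first two rows now share a proof. The largest savings are in the last three rows.

### 1.1 Related work

The FA frontier was introduced by Liang, Lu and Mu (2023). The estimation problem, the estimators, the bias–variance decomposition and the rates studied here are due to FJU. We also keep two ideas from their proofs: separating the inverse covariance from the other factors by Cauchy–Schwarz, and aligning covariance perturbations with $\beta_r-\beta_b$. We know of no other proof of their theorems. Their uniform frontier bound and their extension to generalized linear models are separate results, which we do not revisit.

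Lemma 1 is the inequality of van Trees (1968), in a multivariate form with the customary squared-cosine prior; see Gill and Levit (1995). Koltchinskii, Löffler and Nickl (2020) and Koltchinskii (2021) apply it to additive perturbations of a Gaussian covariance in order to bound the risk for scalar functionals. These are the closest precedents for our bias argument. Proposition 1 is a bound of a known type: Pathak, Wainwright and Xiao (2024) characterize constrained random-design regression through expected traces of regularized inverses.

Mourtada (2022) proved exact minimaxity of least squares for one group, together with the inverse-moment bound on which FJU rely. His proof of that bound extends the PAC-Bayesian method of Oliveira (2016), which also replaces a supremum over directions by an average. Lemma 2 gives a direct proof of the bound needed here. Its ingredients are classical: polar integration, as in the formula for the volume of an ellipsoid, and Wilks's formula for the expected determinant (see van der Vaart, 1965). We have not seen them combined for this purpose.

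Sections 2 and 3 set up the problem. Sections 4 and 5 state the results for known and unknown covariances, and Section 6 concludes. Appendix A contains the proofs.

## 2 Framework

There are two groups, $\mathcal G=\{r,b\}$. From group $h$ we observe $n_h$ independent copies $(X_i^{(h)},Y_i^{(h)})$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, and the two samples are independent. The risk of $\beta\in\mathbb R^d$ in group $h$ is $\mathcal R_h(\beta)=\mathbb E_h(X^\top\beta-Y)^2$.

Fix $\lambda\in[0,1]$ and write $\lambda_r=\lambda$ and $\lambda_b=1-\lambda$. The planner's target $\beta_\lambda$ minimizes $\mathcal R_\lambda=\sum_h\lambda_h\mathcal R_h$. The *excess risk* of an estimator $\widehat\beta$ is $\mathcal R_\lambda(\widehat\beta)-\mathcal R_\lambda(\beta_\lambda)$.

### 2.1 Notation

Throughout, $g$ is an arbitrary fixed group. Sums over $h$, and conditions on $h$, refer to both groups. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. For a random scalar, vector or matrix, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

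## 3 Linear Model Class

**Definition 1.** The class $\mathcal P_{\rm linear}(\sigma_r^2,\sigma_b^2)$ contains the distributions under which, in each group $h$,
$$Y=X^\top\beta_h+\varepsilon,\qquad \mathbb E_h[\varepsilon\mid X]=0,\qquad \mathbb E_h[\varepsilon^2\mid X]=\sigma_h^2>0$$
for some $\beta_h\in\mathbb R^d$. Fixing the covariate laws gives the subclass $\mathcal P_{\rm linear}(P_X^r,P_X^b,\sigma_r^2,\sigma_b^2)$.

Define
$$\Sigma_h=\mathbb E_h[XX^\top],\qquad \widehat\Sigma_h=\frac1{n_h}\sum_iX_i^{(h)}X_i^{(h)\top},\qquad \widehat\nu_h=\frac1{n_h}\sum_iY_i^{(h)}X_i^{(h)},$$
and set $\Sigma_\lambda=\sum_h\lambda_h\Sigma_h$ and $\widehat\Sigma_\lambda=\sum_h\lambda_h\widehat\Sigma_h$.

### 3.1 Assumptions

The assumptions are those of FJU.

**Assumption 1.** Each $\Sigma_h$ is invertible.

**Assumption 2.** Each $\widehat\Sigma_h$ is almost surely invertible.

**Assumption 3 (small ball).** There are $C_h\ge1$ and $\alpha_h\in(0,1]$ such that $\mathbb P_h(|u^\top X|\le t\|u\|_{\Sigma_h})\le(C_ht)^{\alpha_h}$ for all $u\ne0$ and $t>0$.

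**Assumption 4 (sub-Gaussian tails).** There is $K_h\ge1$ such that $\mathbb P_h(|u^\top X|\ge t\|u\|_{\Sigma_h})\le2e^{-t^2/K_h^2}$ for all $u\neq0$ and $t\ge0$.

### 3.2 Empirical estimators

Since $\mathcal R_h(\beta)=\|\beta-\beta_h\|_{\Sigma_h}^2+\sigma_h^2$, completing the square gives
$$\beta_\lambda=\Sigma_\lambda^{-1}\sum_h\lambda_h\Sigma_h\beta_h,\qquad \mathcal R_\lambda(\beta)-\mathcal R_\lambda(\beta_\lambda)=\|\beta-\beta_\lambda\|_{\Sigma_\lambda}^2. \tag{1}$$
The gaps $\delta_h=\beta_h-\beta_\lambda$ therefore satisfy
$$\sum_h\lambda_h\Sigma_h\delta_h=0,\qquad \delta_r=\lambda_b\Sigma_\lambda^{-1}\Sigma_b(\beta_r-\beta_b),\qquad \delta_b=\lambda_r\Sigma_\lambda^{-1}\Sigma_r(\beta_b-\beta_r). \tag{2}$$
With $\widehat\beta_h=\widehat\Sigma_h^{-1}\widehat\nu_h$, the estimators for known and unknown covariances are, respectively,
$$\tilde\beta_\lambda=\Sigma_\lambda^{-1}\sum_h\lambda_h\Sigma_h\widehat\beta_h,\qquad \widehat\beta_\lambda=\widehat\Sigma_\lambda^{-1}\sum_h\lambda_h\widehat\nu_h.$$
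The noise enters both through $U_h=\widehat\nu_h-\widehat\Sigma_h\beta_h=n_h^{-1}\sum_i\varepsilon_i^{(h)}X_i^{(h)}$. Given all the covariates,
$$U_r\text{ and }U_b\text{ are independent and centered, and }\operatorname{Cov}(U_h)=\frac{\sigma_h^2}{n_h}\widehat\Sigma_h. \tag{3}$$

## 4 Estimation with Known Covariance

### 4.1 The optimal estimator

When the covariate laws are fixed, the minimax risk has an exact expression.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\widehat\beta}\ \sup_{P\in\mathcal P_{\rm linear}(P_X^r,P_X^b,\sigma_r^2,\sigma_b^2)}\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2=\sum_h\frac{\lambda_h^2\sigma_h^2}{n_h}\,\mathbb E\operatorname{Tr}\big(\Sigma_g\Sigma_\lambda^{-1}\Sigma_h\widehat\Sigma_h^{-1}\Sigma_h\Sigma_\lambda^{-1}\big),$$
*and $\tilde\beta_\lambda$ attains the infimum.*

### 4.2 A lower bound for every radius

Let $L_h=\lambda_h\Sigma_g^{1/2}\Sigma_\lambda^{-1}\Sigma_h$, so that $\Sigma_g^{1/2}\beta_\lambda=\sum_hL_h\beta_h$. For $t\ge0$, define
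$$\Phi(t)=\sum_h\mathbb E\operatorname{Tr}\Big[L_h\Big(\frac{n_h}{\sigma_h^2}\widehat\Sigma_h+tI_d\Big)^{-1}L_h^\top\Big].$$
The right-hand side in Theorem 1 is $\Phi(0)$, which may be infinite.

**Proposition 1.** *Fix $B>0$ and covariate laws satisfying Assumption 1. Let the noise be Gaussian and independent of the covariates. Then every estimator satisfies*
$$\sup_{\|\beta_r\|,\|\beta_b\|\le B}\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2\ \ge\ \Phi(\pi^2d/B^2).$$

In words, knowing that the coefficients are bounded is worth at most $\pi^2d/B^2$ additional units of Fisher information in each direction. Both results are proved in Appendix A.2.

## 5 Estimation with Unknown Covariance

### 5.1 The bias–variance decomposition

Put $A=\sum_h\lambda_h\widehat\Sigma_h\delta_h$ and $W=\widehat\Sigma_\lambda^{-1}\Sigma_g\widehat\Sigma_\lambda^{-1}$. Both depend on the data only through the covariates, and
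$$\widehat\beta_\lambda-\beta_\lambda=\widehat\Sigma_\lambda^{-1}\Big(A+\sum_h\lambda_hU_h\Big).$$
By (3), the cross terms in the squared norm have mean zero. This gives FJU's decomposition $\mathbb E\|\widehat\beta_\lambda-\beta_\lambda\|_{\Sigma_g}^2=\mathcal V_g(\lambda)+\mathcal B_g(\lambda)$, where
$$\mathcal V_g(\lambda)=\sum_h\frac{\lambda_h^2\sigma_h^2}{n_h}\,\mathbb E\operatorname{Tr}(W\widehat\Sigma_h),\qquad \mathcal B_g(\lambda)=\mathbb E[A^\top WA]. \tag{4}$$

### 5.2 Matching bounds for the two terms

As in FJU, suppose that
$$\tfrac12\rho_h^2I_d\preceq\Sigma_h\preceq\tfrac32\rho_h^2I_d. \tag{5}$$
The same bounds then hold for $\Sigma_\lambda$, with $\rho_\lambda^2=\sum_h\lambda_h\rho_h^2$. Let $\mathcal P_{\rm Gauss}$ be the subclass of $\mathcal P_{\rm linear}(\sigma_r^2,\sigma_b^2)$ in which the covariates are Gaussian, (5) holds, and $\|\beta_h\|\le B$. We abbreviate
$$C_h'=3C_h^4e^{1+9/\alpha_h},\qquad m_\lambda=\sum_h\frac{\lambda_h\rho_h^2}{C_h'},\qquad \gamma=\lambda(1-\lambda)\rho_r^2\rho_b^2\|\beta_r-\beta_b\|.$$

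**Theorem 2 (variance).** *Under Assumptions 1–4 and (5), if $n_h\ge\max\{6d/\alpha_h,\,36/\alpha_h,\,K_h^4\}$, then*
$$\mathcal V_g(\lambda)\lesssim\frac{\rho_g^2d}{m_\lambda^2}\sum_h\frac{\lambda_h^2\sigma_h^2\rho_h^2}{n_h}.$$
*Conversely, fix any $\Sigma_r,\Sigma_b$ satisfying (5). If $n_h\ge\sigma_h^2d/(4B^2\rho_h^2)$, then*
$$\inf_{\widehat\beta}\sup_{\substack{P\in\mathcal P_{\rm Gauss}\\ \Sigma_r,\Sigma_b\text{ known}}}\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2\ \ge\ \frac{\rho_g^2d}{738\,\rho_\lambda^4}\sum_h\frac{\lambda_h^2\sigma_h^2\rho_h^2}{n_h}.$$

**Theorem 3 (bias).** *Under Assumptions 1–4 and (5), if $n_h\ge\max\{6d,36\}/\alpha_h$, then*
$$\mathcal B_g(\lambda)\lesssim\frac{\rho_g^2\gamma^2d}{m_\lambda^2\rho_\lambda^4}\Big(\frac{K_r^4}{n_r}+\frac{K_b^4}{n_b}\Big).$$
*Conversely, fix any $\beta_r,\beta_b$ of norm at most $B$. For all sample sizes,*
$$\inf_{\widehat\beta}\sup_{\substack{P\in\mathcal P_{\rm Gauss}\\ \beta_r,\beta_b\text{ known}}}\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2\ \ge\ \frac{\rho_g^2\gamma^2}{81\,\rho_\lambda^8}\cdot\frac{d}{\min\{n_r,n_b\}+20d}.$$
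*In particular, if $n_h\ge d$, the right-hand side is at least*
$$\frac{\rho_g^2\gamma^2d}{3402\,\rho_\lambda^8}\Big(\frac1{n_r}+\frac1{n_b}\Big).$$

The proofs are in Appendix A.3. The rates are exactly those of FJU, and three hypotheses are weaker. We have $36$ in place of $48$, $K_h^4$ in place of $K_h^4d$, and $n_h\ge d$ in place of $n_h\ge16d^2$. The last change extends the optimality of weighted least squares to sample sizes proportional to the dimension.

**Corollary 1.** *If $n_h\ge\max\{6d,\,36,\,\sigma_h^2d/(4B^2\rho_h^2)\}$, then*
$$\inf_{\widehat\beta}\sup_{P\in\mathcal P_{\rm Gauss}}\mathbb E\big[\mathcal R_\lambda(\widehat\beta)-\mathcal R_\lambda(\beta_\lambda)\big]\asymp\sum_h\frac d{n_h}\Big(\frac{\lambda_h^2\sigma_h^2\rho_h^2}{\rho_\lambda^2}+\frac{\lambda^2(1-\lambda)^2\rho_r^4\rho_b^4B^2}{\rho_\lambda^6}\Big),$$
*and $\widehat\beta_\lambda$ attains this rate.*

## 6 Conclusion

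The two costs that FJU identify have a common explanation. Each is the squared sensitivity of the planner's target to an unknown parameter, divided by the information available about that parameter. The regression coefficients give the variance term. The action of the covariances on $\beta_r-\beta_b$ gives the bias term. Only $d$ coordinates of each covariance matter in the lower bound, which is why it holds once the sample sizes are of order $d$.

## Appendix A. Proofs

### A.1 Auxiliary results

**Lemma 1 (van Trees).** *Let $p_\theta(z)$ be positive probability densities that are continuously differentiable in $\theta\in\Theta=[-a,a]^k$. Suppose that $\int\sup_\theta\|\nabla_\theta p_\theta(z)\|\,dz<\infty$ and that the Fisher information matrix $\mathcal I(\theta)$ is bounded. Let $\psi:\Theta\to\mathbb R^d$ be continuously differentiable, with Jacobian $\psi'$. Draw $\theta$ from the density $f(\theta)=\prod_ja^{-1}\cos^2(\pi\theta_j/2a)$, and then draw $z$ from $p_\theta$. Every estimator $T=T(z)$ satisfies*
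$$\mathbb E\|T-\psi(\theta)\|^2\ge\operatorname{Tr}(DH^{-1}D^\top),\qquad D=\mathbb E\,\psi'(\theta),\quad H=\mathbb E\,\mathcal I(\theta)+\frac{\pi^2}{a^2}I_k.$$

*Proof.* Projecting $T$ onto a ball containing $\psi(\Theta)$ does not increase its error, so we may assume $T$ is bounded.

Let $s=\nabla_\theta\log f(\theta)+\nabla_\theta\log p_\theta(z)$. The first summand has independent centered coordinates $-(\pi/a)\tan(\pi\theta_j/2a)$, each of variance $\pi^2/a^2$. The second is centered given $\theta$. Hence $\mathbb E[ss^\top]=H$.

Since $f$ vanishes on the boundary of $\Theta$, integration by parts in $\theta$ gives
$$\mathbb E[(T-\psi)s^\top]=\iint(T-\psi)\,\nabla_\theta(fp_\theta)^\top\,d\theta\,dz=\iint\psi'\,fp_\theta\,d\theta\,dz=D.$$
Therefore $0\le\mathbb E\|T-\psi-DH^{-1}s\|^2=\mathbb E\|T-\psi\|^2-\operatorname{Tr}(DH^{-1}D^\top)$. ∎

We apply the lemma twice, each time using that a worst-case risk is at least an average risk. In both applications, $\theta$ enters only through a Gaussian density whose mean and positive definite covariance are smooth on the compact cube. The regularity conditions therefore hold.

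**Lemma 2 (inverse sample covariance).** *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with $\mathbb E[X_1X_1^\top]=I_d$. Suppose that $\mathbb P(|u^\top X_1|\le t)\le(Ct)^\alpha$ for all unit vectors $u$ and all $t>0$, where $C\ge1$ and $0<\alpha\le1$. Let $S=n^{-1}\sum_iX_iX_i^\top$. For every integer $q$ with $d\le q\le\alpha n/6$,*
$$\|S^{-1}\|_{L^{2q/3}}\le4\cdot64^{1/\alpha}C^3.$$

*Proof.* Linear hyperplanes have probability zero and $n\ge d$, so $S$ is almost surely invertible. Let $F$ be the average of $(u^\top Su)^{-q-d/2}$ over the unit sphere.

*A deterministic inequality.* Fix $S$, and let $x\sim\mathcal N(0,S^{-1})$ and $N\sim\mathcal N(0,I_d)$. The component of $x$ along a top eigenvector of $S^{-1}$ has variance $\|S^{-1}\|$. Thus
$$\|S^{-1}\|^q\,\mathbb EN_1^{2q}\le\mathbb E\|x\|^{2q}=\frac{(\det S)^{1/2}}{(2\pi)^{d/2}}\int_{\mathbb R^d}\|y\|^{2q}e^{-y^\top Sy/2}\,dy=(\det S)^{1/2}\,F\;\mathbb E\|N\|^{2q}.$$
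For the last equality, use polar coordinates and rescale the radius in direction $u$ by $(u^\top Su)^{1/2}$. The chi-squared moments satisfy
$$\frac{\mathbb E\|N\|^{2q}}{\mathbb EN_1^{2q}}=\prod_{j=0}^{q-1}\frac{d+2j}{1+2j}\le\prod_{j=0}^{q-1}\frac{d+j}{1+j}=\binom{d+q-1}{q}\le4^q.$$
We conclude that
$$\|S^{-1}\|^q\le4^q(\det S)^{1/2}F. \tag{6}$$

*The determinant.* Expanding over permutations and using independence and isotropy gives $\mathbb E[\det(X_1,\dots,X_d)^2]=d!$. By the Cauchy–Binet formula, $\mathbb E\det S=n^{-d}\binom nd\,d!\le1$.

*The spherical average.* For a unit vector $u$, the small-ball condition gives
$$\mathbb E|u^\top X_1|^{-\alpha/2}\le\int_0^\infty\min\{1,C^\alpha t^{-2}\}\,dt=2C^{\alpha/2}.$$
Set $\kappa=16^{1/\alpha}C^2\ge1$. By the AM–GM inequality and independence,
$$\mathbb E(u^\top Su)^{-\alpha n/4}\le\prod_{i=1}^n\mathbb E|u^\top X_i|^{-\alpha/2}\le\kappa^{\alpha n/4}.$$
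Since $q+d/2\le3q/2\le\alpha n/4$, Jensen's inequality and averaging over $u$ give $\mathbb EF\le\kappa^{3q/2}$.

Finally, raise (6) to the power $2/3$ and apply Hölder's inequality:
$$\mathbb E\|S^{-1}\|^{2q/3}\le4^{2q/3}(\mathbb E\det S)^{1/3}(\mathbb EF)^{2/3}\le(4\kappa^{3/2})^{2q/3}.\qquad∎$$

### A.2 Proofs from Section 4

#### A.2.1 Proof of Proposition 1

Take $\theta=(\beta_r,\beta_b)\in[-a,a]^{2d}$ with $a=B/\sqrt d$, so that $\|\beta_h\|\le B$. Condition on the covariates, whose law does not depend on $\theta$. The outcomes then follow a Gaussian linear model whose Fisher information is block diagonal, with blocks $n_h\widehat\Sigma_h/\sigma_h^2$.

Apply Lemma 1 to $T=\Sigma_g^{1/2}\widehat\beta$ and $\psi(\theta)=\sum_hL_h\beta_h$, for which $D=[L_r\ \ L_b]$. Averaging the resulting bound over the covariates gives $\Phi(\pi^2/a^2)$. ∎

#### A.2.2 Proof of Theorem 1

**Upper bound.** We have $\Sigma_g^{1/2}(\tilde\beta_\lambda-\beta_\lambda)=\sum_hL_h\widehat\Sigma_h^{-1}U_h$. By (3), its mean squared norm equals $\Phi(0)$ for every distribution in the class.

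**Lower bound.** Let $B\to\infty$ in Proposition 1. By monotone convergence, $\Phi(t)\uparrow\Phi(0)$ as $t\downarrow0$. ∎

### A.3 Proofs from Section 5

Both upper bounds use the following two estimates.

First, choose a group $h$ with $\lambda_h\rho_h^2/C_h'\ge m_\lambda/2$, and let $S=\Sigma_h^{-1/2}\widehat\Sigma_h\Sigma_h^{-1/2}$. Lemma 2 with $q=\max\{d,6\}$ gives $\|S^{-1}\|_{L^4}\le4\cdot64^{1/\alpha_h}C_h^3\le C_h'$. Since $\widehat\Sigma_\lambda\succeq\lambda_h\widehat\Sigma_h$, condition (5) yields $\|\widehat\Sigma_\lambda^{-1}\|_{L^4}\le2C_h'/(\lambda_h\rho_h^2)\le4/m_\lambda$. Hence
$$\|W\|_{L^2}\le24\rho_g^2/m_\lambda^2. \tag{7}$$

Second, in either group $h$, integrating the tail in Assumption 4 gives $\mathbb E_h|u^\top X|^8\le48K_h^8\|u\|_{\Sigma_h}^8$. Together with $\|X\|_{L^8}^2\le\sum_j\|e_j^\top X\|_{L^8}^2$ and (5), this gives
$$\|u^\top X\|_{L^8}\lesssim K_h\rho_h\|u\|,\qquad\|X\|_{L^8}\lesssim K_h\rho_h\sqrt d. \tag{8}$$

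#### A.3.1 Proof of Theorem 2

**Upper bound.** The trace of $\widehat\Sigma_h$ is an average of $n_h$ independent copies of $\|X\|^2$. By (8) and $n_h\ge K_h^4$,
$$\mathbb E(\operatorname{Tr}\widehat\Sigma_h)^2\le(\operatorname{Tr}\Sigma_h)^2+\frac{\mathbb E_h\|X\|^4}{n_h}\lesssim\rho_h^4d^2.$$
Cauchy–Schwarz and (7) now give
$$\mathbb E\operatorname{Tr}(W\widehat\Sigma_h)\le\|W\|_{L^2}\|\operatorname{Tr}\widehat\Sigma_h\|_{L^2}\lesssim\frac{\rho_g^2\rho_h^2d}{m_\lambda^2}.$$
Substituting into (4) proves the bound.

**Lower bound.** Apply Proposition 1 with covariate laws $\mathcal N(0,\Sigma_h)$. The map $M\mapsto x^\top M^{-1}x=\sup_y(2x^\top y-y^\top My)$ is convex on positive definite matrices. By Jensen's inequality, replacing $\widehat\Sigma_h$ with $\Sigma_h$ can only decrease $\Phi$. Condition (5) and the sample size condition give
$$\frac{n_h}{\sigma_h^2}\Sigma_h+\frac{\pi^2d}{B^2}I_d\preceq\Big(\frac32+4\pi^2\Big)\frac{n_h\rho_h^2}{\sigma_h^2}I_d\preceq\frac{41\,n_h\rho_h^2}{\sigma_h^2}I_d.$$
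Multiplying the smallest singular values of the factors of $L_h$ gives $\|L_h\|_F^2\ge d\lambda_h^2\rho_g^2\rho_h^4/(18\rho_\lambda^4)$. Therefore
$$\Phi(\pi^2d/B^2)\ge\sum_h\frac{\sigma_h^2\|L_h\|_F^2}{41\,n_h\rho_h^2}\ge\frac{\rho_g^2d}{738\,\rho_\lambda^4}\sum_h\frac{\lambda_h^2\sigma_h^2\rho_h^2}{n_h}.\qquad∎$$

#### A.3.2 Proof of Theorem 3

**Upper bound.** For centered i.i.d. vectors $\xi_1,\dots,\xi_n$,
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4=\sum_{i,j,k,l}\mathbb E\big[(\xi_i^\top\xi_j)(\xi_k^\top\xi_l)\big]\le3n^2\,\mathbb E\|\xi_1\|^4.$$
Indeed, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, and Hölder's inequality bounds each by $\mathbb E\|\xi_1\|^4$.

Apply this to $\xi_i=(X_i^{(h)}X_i^{(h)\top}-\Sigma_h)\delta_h$. By (8),
$$\|(\widehat\Sigma_h-\Sigma_h)\delta_h\|_{L^4}\lesssim\frac{\|X\|_{L^8}\|\delta_h^\top X\|_{L^8}}{\sqrt{n_h}}\lesssim K_h^2\rho_h^2\|\delta_h\|\sqrt{\frac d{n_h}}.$$
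By (2) and (5), we have $A=\sum_h\lambda_h(\widehat\Sigma_h-\Sigma_h)\delta_h$ and $\lambda_h\rho_h^2\|\delta_h\|\le3\gamma/\rho_\lambda^2$. Cauchy–Schwarz and (7) then give
$$\mathcal B_g(\lambda)\le\|W\|_{L^2}\|A\|_{L^4}^2\lesssim\frac{\rho_g^2}{m_\lambda^2}\cdot\frac{\gamma^2d}{\rho_\lambda^4}\sum_h\frac{K_h^4}{n_h}.$$

**Lower bound.** We may assume $\gamma>0$ and, by symmetry, $n_r\le n_b$. Let $v=(\beta_r-\beta_b)/\|\beta_r-\beta_b\|$ and $a=1/(4\sqrt d)$. For $\theta\in[-a,a]^d$, take independent Gaussian noise and centered Gaussian covariates with
$$\Sigma_r=\rho_r^2(I_d+E_\theta),\qquad\Sigma_b=\rho_b^2I_d,\qquad E_\theta=\theta v^\top+v\theta^\top.$$
Since $\|E_\theta\|\le2\|\theta\|\le1/2$, these distributions belong to $\mathcal P_{\rm Gauss}$.

*Information.* Only the density of the red covariates involves $\theta$. By the formula for the Fisher information of a Gaussian covariance, every unit vector $u$ satisfies
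$$u^\top\mathcal I(\theta)u=\frac{n_r}2\big\|(I_d+E_\theta)^{-1/2}E_u(I_d+E_\theta)^{-1/2}\big\|_F^2\le2n_r\|E_u\|_F^2\le8n_r.$$
Thus the matrix $H$ in Lemma 1 satisfies $H\preceq8(n_r+2\pi^2d)I_d$.

*Sensitivity.* Write $R=\Sigma_\lambda^{-1}$. By (2), the target is
$$\psi(\theta)=\beta_\lambda=\beta_r-(1-\lambda)\rho_b^2\|\beta_r-\beta_b\|\,Rv.$$
The derivative of $R$ in direction $u$ is $-\lambda\rho_r^2RE_uR$, so $\psi'(\theta)u=\gamma RE_uRv$. Since $R\succeq\frac23\rho_\lambda^{-2}I_d$,
$$\psi'(\theta)=\gamma\big[(v^\top Rv)R+(Rv)(Rv)^\top\big]\succeq\frac{4\gamma}{9\rho_\lambda^4}I_d.$$
The average $D$ is symmetric and satisfies the same bound.

Throughout the family, $\Sigma_g\succeq\frac12\rho_g^2I_d$. Lemma 1 with $T=\widehat\beta$ therefore gives
$$\sup_\theta\mathbb E_\theta\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2\ge\frac{\rho_g^2}2\Big(\frac{4\gamma}{9\rho_\lambda^4}\Big)^2\frac d{8(n_r+2\pi^2d)}\ge\frac{\rho_g^2\gamma^2}{81\,\rho_\lambda^8}\cdot\frac d{n_r+20d}.$$
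If $n_r\ge d$, then $(n_r+20d)^{-1}\ge(21n_r)^{-1}\ge(n_r^{-1}+n_b^{-1})/42$, which gives the last claim. ∎

#### A.3.3 Proof of Corollary 1

We first check that Gaussian covariates, centered or not, satisfy Assumptions 3 and 4 with $C_h=K_h=2$ and $\alpha_h=1$. A normalized marginal has the form $Z=\mu+\tau N$, where $N\sim\mathcal N(0,1)$, $\tau\ge0$ and $\mu^2+\tau^2=1$.

Since $Z^2\le1+N^2$, we have $\mathbb Ee^{Z^2/4}\le\sqrt2\,e^{1/4}<2$. Markov's inequality gives Assumption 4.

For Assumption 3, the case $\tau=0$ is immediate. Otherwise it suffices to bound the density of $Z$ by $1$ on $[-1/2,1/2]$. This is clear if $\tau\ge1/2$. If $\tau<1/2$, then $|z-\mu|>1/3$ on that interval. Writing $y=|z-\mu|/\tau$ and $\varphi$ for the standard normal density, the density of $Z$ at $z$ is $y\varphi(y)/|z-\mu|\le3\varphi(1)<1$. Assumption 2 follows from Assumption 3 because $n_h\ge d$.

Hence Theorems 2 and 3 apply throughout $\mathcal P_{\rm Gauss}$, with $m_\lambda\asymp\rho_\lambda^2$. By (1) and (5), the excess risk is within a factor of $3$ of $(\rho_\lambda^2/\rho_g^2)\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2$. For the upper bound, add the two upper bounds and use $\|\beta_r-\beta_b\|\le2B$. For the lower bound, average the two lower bounds, taking $\beta_r=-\beta_b$ of norm $B$ in Theorem 3. ∎
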